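# Approximating the Partition Function by Shifting Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The main obstacle to training a probabilistic model for structured prediction is its partition function, a sum over an exponentially large output space. Vembu (2009) showed that exact samplers along a fixed cooling schedule yield a fully polynomial randomised approximation scheme for this sum. We give a short proof of this theorem from two observations:

(i) Reweighting a row of samples by the estimator moves every sample one place down the schedule.

(ii) This move changes the estimator by at most a constant factor.

No moment of an individual ratio estimator is computed, and no inequality between partition functions is used. The same bound also gives the versions of the theorem for approximate samplers and for uniform samplers.

## 1 Introduction

The classical reduction from counting to sampling writes a partition function as a product of ratios and estimates each ratio separately (Jerrum and Sinclair, 1996). Vembu (2009, Section 6.3) applied it to exponential families over combinatorial structures. The resulting approximation scheme is the main theorem of the probabilistic part of that thesis, and also appears as Theorem 2.5 of Vembu et al. (2009). Its proof bounds each ratio, bounds the variance of each ratio estimator, and then controls the accumulation of these variances in a product.

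### 1.1 Goals and Contributions

Our goal is to prove this theorem with as little calculation as possible, using no other samplers and no more samples. We replace the whole variance analysis by one change of measure and one pointwise inequality (Proposition 1). Chebyshev's inequality then gives the theorem.

Section 2 fixes the setting, and Section 3 contains the complete proof. Section 4 treats uniform samplers, and Appendix A treats approximate samplers.

### 1.2 Bibliographical Notes

The estimator we use is not new. It is annealed importance sampling (Neal, 2001) with independent draws, and identity (2) below is the usual reason for its unbiasedness. Reading a second moment as a first moment under a reweighted law is the standard device of size biasing (Arratia et al., 2019).

The closest work is that of Feng et al. (2021), who bound the variance of the whole product at once. That idea is theirs, and so is the resulting saving in samples. They use an equally spaced schedule, express the second moment of every factor through partition functions, cancel, and bound the ratios that remain. Guo et al. (2026) carry this out for a schedule with unequal steps, using convexity of the log partition function and a separate argument for the final step. Convexity also underlies the analysis of the paired product estimator (Huber, 2015; Harris and Kolmogorov, 2025).

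Our contribution is to replace these calculations by a comparison of the estimator with a shifted copy of itself, built from the same samples. To the best of our knowledge, this coupling has not been used for the reduction before. For exactly equal steps it explains the cancellation of Feng et al., and the saving in length over their argument is small. It also needs no change when the steps are unequal, as they generally are in the theorem at hand.

Thermodynamic integration (Gelman and Meng, 1998) has a short analysis too (Holzmüller and Bach, 2025, Theorem 15). It draws every sample at a fresh random temperature. It therefore applies when samplers are available for every multiple of the parameter vector, but does not give the statement for a fixed schedule.

## 2 Exponential Families and Cooling Schedules

Let $\mathcal Y$ be a finite output space. Fix an input $x$, a parameter vector $w$, and features with $\|\phi(x,y)\|\le R$. Put
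$$
h(y)=\langle\phi(x,y),w\rangle ,\qquad L=R\|w\| ,
$$
so that $|h|\le L$ by the Cauchy–Schwarz inequality. For real $\beta$, let
$$
Z(\beta)=\sum_{y\in\mathcal Y}e^{\beta h(y)},\qquad \pi_\beta(y)=\frac{e^{\beta h(y)}}{Z(\beta)} .
$$
The partition function of the model is $Z(1)$, and $Z(0)=|\mathcal Y|$.

As in the thesis, $h$ and $|\mathcal Y|$ are computable in polynomial time, and arithmetic is over the reals. The thesis bounds $R$ and $\|w\|$ by constants. Outside Section 4, we need only that $L$ is polynomially bounded. We may assume $L>0$, since otherwise $Z(1)=|\mathcal Y|$.

**Definition 1.** A *fully polynomial randomised approximation scheme* (FPRAS) for the partition function receives an instance and $\epsilon\in(0,1]$. In time polynomial in the size of the instance and $1/\epsilon$, it returns $Q$ with
$$
\Pr\big[(1-\epsilon)Z(1)\le Q\le(1+\epsilon)Z(1)\big]\ge 3/4 .
$$

For a fixed integer $p\ge3$, the cooling schedule is
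$$
l=p\lceil L\rceil,\qquad \beta_i=\min\Big\{1,\frac{i}{pL}\Big\}\quad(0\le i\le l). \tag{1}
$$
Thus $\beta_0=0$ and $\beta_l=1$. This is the formula of the thesis with values above $1$ replaced by $1$, which requires no additional sampler. A variant also printed there is covered in Remark 2.

## 3 Approximating the Partition Function Using Exact Samples

For the moment, let $\beta_0,\dots,\beta_l$ be any real numbers. Write $d_i=\beta_i-\beta_{i-1}$ for the steps, set $d_0=d_{l+1}=0$, and define
$$
\rho=\frac{Z(\beta_0)}{Z(\beta_l)},\qquad
V=\sum_{i=0}^{l}|d_i-d_{i+1}|,\qquad
F(y_1,\dots,y_l)=\exp\Big(-\sum_{i=1}^l d_i\,h(y_i)\Big).
$$
Our estimator is $W=F(Y_1,\dots,Y_l)$, where the samples $Y_i\sim\pi_{\beta_i}$ are independent. A step of length zero needs no sample.

**Proposition 1.** $\ \mathbb E W=\rho\ $ *and* $\ \mathbb E W^2\le e^{LV}\rho^2$.

*Proof.* For all $y_1,\dots,y_l\in\mathcal Y$,
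$$
F(y_1,\dots,y_l)\prod_{i=1}^l\pi_{\beta_i}(y_i)
=\frac{\exp\big(\sum_{i=1}^l\beta_{i-1}h(y_i)\big)}{Z(\beta_1)\cdots Z(\beta_l)}
=\rho\prod_{i=1}^l\pi_{\beta_{i-1}}(y_i). \tag{2}
$$
For the analysis only, take one more independent sample $Y_0\sim\pi_{\beta_0}$ and let $W'=F(Y_0,\dots,Y_{l-1})$. Summing (2) gives $\mathbb EW=\rho$. Multiplying (2) by $F$ and summing gives $\mathbb EW^2=\rho\,\mathbb EW'$. For every outcome,
$$
\ln\frac{W'}{W}=\sum_{i=0}^{l}(d_i-d_{i+1})\,h(Y_i)\le LV ,
$$
so $\mathbb EW'\le e^{LV}\,\mathbb EW=e^{LV}\rho$. ∎

The theorem of Vembu (2009, Section 6.3) follows at once.

**Theorem 1.** *Let $S=\lceil65\,\epsilon^{-2}\,l\,e^{2/p}\rceil$. If the distributions $\pi_{\beta_1},\dots,\pi_{\beta_l}$ of schedule (1) can be sampled exactly in polynomial time, then the partition function has an FPRAS that draws at most $S$ samples from each of them. In fact, $n=\lceil16\,\epsilon^{-2}\rceil$ samples from each suffice.*

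*Proof.* The steps of (1) are non-negative and non-increasing, so $V=2d_1\le 2/(pL)$. Proposition 1 gives $\operatorname{Var}(W/\rho)\le e^{2/p}-1<1$. Let $X$ be the mean of $n$ independent copies of $W$. By Chebyshev's inequality,
$$
\Pr\big[\,|X/\rho-1|>\epsilon/2\,\big]\le\frac{4}{n\epsilon^2}\le\frac14 .
$$
Return $Q=|\mathcal Y|/X$. With probability at least $3/4$,
$$
\frac{Q}{Z(1)}=\frac{\rho}{X}\in\Big[\frac1{1+\epsilon/2},\,\frac1{1-\epsilon/2}\Big]\subseteq[1-\epsilon,\,1+\epsilon].
$$
The algorithm draws at most $nl$ samples in total, so it runs in polynomial time. ∎

We close this section with two remarks on details of the original. Neither is needed for the proof above.

**Remark 1 (the original estimator).** The thesis averages the factors $e^{-d_ih(Y_i)}$ at each temperature first and multiplies afterwards. That estimator is the average of $X$ over all ways of permuting the $n$ samples within each temperature. Every permuted version has the law of $X$. The average therefore has mean $\rho$ and, by Jensen's inequality, no larger variance. Hence Theorem 1 holds for the original algorithm too.

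With the full sample size $n=S\ge195\,\epsilon^{-2}$, Chebyshev's inequality at distance $\epsilon/5$ bounds the failure probability by $25/195<1/4$. This gives the relative error $\epsilon/4$ mentioned at the end of the original proof.

**Remark 2 (a longer last step).** For non-integer $L$, the thesis also lists the schedule as $0,1/q,\dots,p\lfloor L\rfloor/q,1$ with $q=pL$. The last step of this list can be almost $1/L$. All other steps are equal, so $V$ is twice the largest step and $LV\le2$. Then $\operatorname{Var}(W/\rho)\le e^2-1<7$, and the proof of Theorem 1 goes through with $n=\lceil112\,\epsilon^{-2}\rceil\le S$.

## 4 Approximating the Partition Function from Uniform Samples

When only a uniform sampler for $\mathcal Y$ is given, Vembu (2009, Section 6.6) obtains the samplers of Theorem 1 from a Metropolis chain and coupling from the past. The bound on the expected cost is $e^{2BR}$ per sample, where $\|w\|\le B$. For the partition function this construction can be skipped, because Proposition 1 allows a schedule consisting of one backward step.

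**Corollary 1.** *The partition function can be approximated within a factor $1\pm\epsilon$, with probability at least $3/4$, from $\lceil4e^{2L}\epsilon^{-2}\rceil$ uniform samples. In particular, if $B$ and $R$ are constants, a polynomial time uniform sampler yields an FPRAS.*

*Proof.* Apply Proposition 1 with $l=1$, $\beta_0=1$ and $\beta_1=0$. Then $Y_1$ is uniform, $W=e^{h(Y_1)}$, $\rho=Z(1)/|\mathcal Y|$ and $V=2$. The mean $X$ of $n$ independent copies satisfies
$$
\Pr\big[\,|X/\rho-1|>\epsilon\,\big]\le \frac{e^{2L}}{n\epsilon^2}.
$$
Return $|\mathcal Y|\,X$. ∎

This is the ordinary Monte Carlo estimator. The thesis sets it aside because its additive error grows with $|\mathcal Y|$. An FPRAS asks only for small relative error, and there the factor $|\mathcal Y|$ cancels.

## 5 Conclusions

The second moment of the product estimator equals its mean times the mean of a shifted copy, and the two copies are within a constant factor of each other at every outcome. Together with Chebyshev's inequality, this proves the approximation theorem.

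The argument relies on the uniform bound $|h|\le L$, which is part of the setting considered here. It does not recover the optimal sample bounds of Guo et al. (2026), which are stated in terms of the log partition ratio and the mean energy.

## Appendix A. Approximating the Partition Function from Approximate Samples

Vembu (2009, Appendix C.1) extends the theorem to rapidly mixing Markov chains that are run until their total variation distance from $\pi_{\beta_i}$ is at most $\epsilon/(5le^{2/p})$. Independent runs of such chains meet the hypothesis of the following statement.

**Theorem 2.** *For schedule (1), suppose that for each $i\in\{1,\dots,l\}$ we can sample in polynomial time from a distribution $\nu_i$ within total variation distance $\eta=\epsilon/(5l)$ of $\pi_{\beta_i}$. Then the algorithm of Theorem 1, with $n=\lceil192\,\epsilon^{-2}\rceil\le S$ samples from each $\nu_i$, is an FPRAS.*

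*Proof.* If $g>0$ and $\max g\le K\min g$, then
$$
\big|\mathbb E_{\nu_i}g-\mathbb E_{\pi_{\beta_i}}g\big|\le\eta\,(\max g-\min g)\le(K-1)\,\eta\;\mathbb E_{\pi_{\beta_i}}g .
$$
Since $e^{2/p}<2$, this applies to $g=e^{-d_ih}$ with $K=2$, and to its square with $K=4$. Let $\hat W$ be the estimator built from the $\nu_i$. Independence and Proposition 1 give
$$
1-\frac\epsilon5\le(1-\eta)^l\le\frac{\mathbb E\hat W}{\rho}\le(1+\eta)^l\le1+\frac\epsilon4,
\qquad
\frac{\mathbb E\hat W^2}{\rho^2}\le(1+3\eta)^l\,e^{2/p}\le e^{19/15}<3.6 .
$$
Hence $\operatorname{Var}(\hat W/\rho)<3.6-(4/5)^2<3$. By Chebyshev's inequality, $X/\rho$ is more than $\epsilon/4$ from its mean with probability at most $48/(n\epsilon^2)\le1/4$. Otherwise $|X/\rho-1|\le\epsilon/2$, and we finish as in Theorem 1. ∎
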